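# The Memory Cost of a Minimax Wasserstein Posterior on a Stream of Unknown Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $d<2v$, Jacobs, Patel, Bhattacharya and Pati showed that a Bayesian histogram with order $n^{d/2v}$ bins is minimax on the unit cube under the Wasserstein distance $W_v$. Their streaming implementation needs an advance bound on $n$. We ask what it costs to maintain a minimax posterior, in total variation, without such a bound and with a free choice of prior. Under a mild accuracy condition, a deterministic algorithm needs order $t^{\min\{1,d/v\}}$ bits after $t$ observations. A Pólya tree attains this up to logarithms. If any procedure that ignores the order of the data is allowed, together with randomization, the sharp exponent becomes $\min\{1,2d/(4v-d)\}$. It is attained by a tempered posterior, and by the exact posterior of a randomly drawn prior. Both exponents exceed $d/2v$. For $d>4v/3$, which includes $W_2$ in three dimensions, linear memory is necessary even if the algorithm need only be correct on average over i.i.d. data.

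## 1 Introduction

For $1\le v<\infty$, the Wasserstein distance between probability measures $P,P'$ on the unit cube of $\mathbb R^d$ is
$$W_v(P,P')=\inf\big\{(\mathbb E\|X-X'\|^v)^{1/v}:\ X\sim P,\ X'\sim P'\big\}.$$
When $d<2v$, the minimax rate for estimating a distribution under $W_v$ from $n$ independent observations is $n^{-1/2v}$. Jacobs et al. (2023) attain it with a Dirichlet prior on dyadic histograms with order $n^{d/2v}$ bins. Their whole posterior therefore takes polynomially less space than the sample. To run it on a stream they assume an upper bound on the stream's length. They suggest that a prior on the number of bins might remove this assumption.

If only a good estimate is wanted, the assumption is easy to remove. Start a new histogram whenever the sample size reaches a power of two, and report the last completed one. This is minimax and uses order $t^{d/2v}\log t$ bits at time $t$. However, it is not the posterior given the data. Two analysts who receive the same observations in different orders will report different probabilities. An algorithm that maintains a posterior has a harder task, because the observations it sees now will later have to be sorted into finer bins.

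In this paper we ask: *over all priors, how much memory does a minimax posterior need when the end of the stream is unknown?* We require the reported probability of every event to be approximately the posterior probability.

Up to logarithms, the answer for deterministic algorithms is the square of the footprint $t^{d/2v}$, capped at $t$. We then keep only one feature of Bayes' rule, its invariance under reordering of the data. The cost falls to $t^{\min\{1,2d/(4v-d)\}}$ and no further. So part of the extra memory is due to the likelihood, and the rest to order invariance alone.

Section 1.1 reviews earlier work and Section 2 defines the model. Section 3 gives the constructions, the theorems and the tools behind them. Section 4 draws consequences for streaming inference and Section 5 concludes. The proofs are in the Appendix.

### 1.1 Prior work

The closest work is Jacobs et al. (2023), whose bins we use. The rate of the empirical measure and the minimax lower bound are in Fournier and Guillin (2015) and Singh and Póczos (2018). Pólya trees are treated by Lavine (1992), and Castillo (2017) analyzes them with geometrically growing parameters. For tempered posteriors see Bhattacharya et al. (2019).

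Streaming approximations to posteriors include variational updates (Broderick et al., 2013) and coresets (Huggins et al., 2016). Ohn (2026) gives regret bounds for online approximate posteriors, including one truncated at a level that depends on the horizon. Work on inference with limited memory, surveyed by Berg et al. (2024), mainly constrains the risk of the output. By the restarting example, a constraint on risk alone cannot give our lower bounds. We know of no earlier lower bound on the memory of a minimax posterior that exceeds the memory needed for estimation and holds across priors.

Our proofs borrow several ideas. The counting algorithm is that of Misra and Gries (1982), with a growing capacity. The inner product test in Result 3 is modeled on fingerprinting (Dwork et al., 2015). The principle that accurate rounding in high dimension must be sensitive to perturbations appears in work on foams (Kindler et al., 2008) and replicability (Hopkins et al., 2024). Goldwasser et al. (2020) showed, for other streaming problems, that demanding a canonical output can cost memory. Our random prior uses an invariance of stable Poisson weights that is standard in spin glass theory (Panchenko, 2013, Chapter 2).

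## 2 Notation and definitions

Throughout, $v\ge1$ is real and $d<2v$. Let $\Omega=[0,1)^d$, and let $\mathcal P_d$ be the Borel probability measures on $\Omega$. Norms are Euclidean; another ground norm changes only constants. The empirical measure of $y\in\Omega^n$ is $\hat P_y$, and $P\phi=\int\phi\,dP$.

Constants in $\lesssim$ do not depend on $n$, $t$, the data or the true distribution $P_0$, and such bounds are asserted for all large $n$ or $t$. The notation $\tilde O$ hides a power of $\log t$.

We write $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$ and $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. Recall that $\mathrm{TV}\le H$, that $H^2\le\chi^2$, and that $H^2$ is subadditive over products. A *seed* $\omega$ is a random element independent of the data.

**Definition 1 (Rule).** A *rule* is a sequence of kernels $\Pi_n(\cdot\mid y)$ from $\Omega^n$ to $\mathcal P_d$ that are invariant under permutations of $y$. It may depend on the seed. It is a *Bayes posterior* if
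$$\Pi_n(dP\mid y)\propto\prod_{i=1}^nf_P(y_i)\,\pi_n(dP),$$
with a positive finite normalizing constant for every $y$. Here $\pi_n$ is a nonrandom prior probability, and the $f_P$ are jointly measurable densities with respect to a $\sigma$-finite measure.

**Definition 2 (Tracker).** A *tracker* with footprint $B(\cdot)$ has a state $s_t$ that takes at most $2^{B(t)}$ values. It computes $s_t$ from $(t,s_{t-1},y_t,\omega)$. From $(t,s_t,\omega)$ it reports a probability measure $\tilde\Pi_t$ on $\mathcal P_d$. It is *deterministic* if it does not use $\omega$. Its *error* and its *i.i.d. error* for a rule $\Pi$ are, respectively,
$$\limsup_n\sup_{y\in\Omega^n}\mathbb E_\omega\,\mathrm{TV}\big(\tilde\Pi_n,\Pi_n(\cdot\mid y)\big),\qquad 
\limsup_n\sup_{P_0\in\mathcal P_d}\mathbb E_\omega\mathbb E_{Y\sim P_0^n}\mathrm{TV}\big(\tilde\Pi_n,\Pi_n(\cdot\mid Y)\big).$$

Only the state is charged. The clock, the prior, the seed and computation are free. The unknown length enters through the requirement that one tracker serve all $n$ while using only $B(t)$ bits at time $t$.

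## 3 Posteriors on a stream of unknown length

### 3.1 Setup

Let $\mathcal S_k$ be the partition of $\Omega$ into dyadic cubes of side $2^{-k}$, and let $K_n=\lceil(\log_2n)/2v\rceil$. The bins of Jacobs et al. (2023) are the members of $\mathcal S_{K_n}$.

A histogram $P$ on these bins is determined by its splits $\vartheta_S=P(S)/P(T)$. Here $S\in\mathcal S_k$, $k\le K_n$, and $T\in\mathcal S_{k-1}$ is the parent of $S$. Let $C_S$ count the observations in $S$. Given $a_k\ge1$ and $\tau_k\in(0,1]$, the *tree rule* makes the split vectors independent, with
$$(\vartheta_S)_{S\subset T}\sim\mathrm{Dirichlet}\big((a_k+\tau_kC_S)_{S\subset T}\big).\tag{1}$$
Write $\mu_{k,C}$ for the joint law of the splits at level $k$ under (1). We use three rules.

- **The Pólya tree** has $a_k=2^{k(2v-d)}$ and $\tau_k=1$. It is a Bayes posterior.
- **The tempered tree** has $a_k=1$ and $\tau_k=\min\{1/2,\ k^42^{-k(2v-d)}\}$.
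- **The stable tree** uses the parameters of the tempered tree to draw a prior. For each $k$, the seed contains an independent Poisson process $\{(w_i,\vartheta^i)\}$ with intensity $\tau_kw^{-1-\tau_k}dw\,\mu_{k,0}(d\vartheta)$, $w>0$. Independently across levels, the prior selects the level $k$ splits $\vartheta^i$ with probability $w_i/\sum_jw_j$. The rule is the exact, untempered posterior of this prior.

### 3.2 Analysis

The lower bounds use one of two accuracy conditions. We state both for $W_1$, which makes them weaker than their $W_v$ versions.

**Assumption 1.** There are $L>0$ and $\eta_n\to0$ such that, for all large $n$ and all $y\in\Omega^n$,
$$\Pi_n\big(W_1(P,\hat P_y)\le Ln^{-1/2v}\,\big|\,y\big)\ge e^{-\eta_nn}.$$

**Assumption 2.** The rule contracts at the minimax rate:
$$\lim_{M\to\infty}\limsup_n\sup_{P_0\in\mathcal P_d}\mathbb E_\omega\mathbb E_{P_0}\,\Pi_n\big(W_1(P,P_0)>Mn^{-1/2v}\,\big|\,Y\big)=0.$$

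Our constructions satisfy
$$\sup_{y\in\Omega^n}\mathbb E_\omega\int W_v^v(P,\hat P_y)\,\Pi_n(dP\mid y)\lesssim n^{-1/2}.\tag{2}$$
For a rule without a seed, (2) implies Assumption 1 by Markov's inequality. Fournier and Guillin (2015, Theorem 1) give $\sup_{P_0}\mathbb E W_v^v(\hat P_Y,P_0)\lesssim n^{-1/2}$. Hence (2) also implies Assumption 2, with $W_v$ in place of $W_1$.

The first two theorems determine the cost of a Bayes posterior.

**Theorem 1.** *Suppose a Bayes posterior satisfies Assumption 1. Every deterministic tracker with error less than $1/4$ has*
$$B(t)\gtrsim\begin{cases}t^{d/v}&d\le v,\\ t\log t&d>v.\end{cases}$$

**Theorem 2.** *The Pólya tree satisfies (2). For every $\delta>0$ it has a deterministic tracker with error at most $\delta$ and $B(t)=\tilde O(t^{\min\{1,d/v\}})$.*

The next two determine the cost of order invariance. Put
$$\rho=\min\Big\{1,\frac{2d}{4v-d}\Big\}.$$

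**Theorem 3.** *Suppose a rule satisfies Assumption 2.*

*(a) Every tracker with error less than $1$ has $B(t)\gtrsim t^\rho$.*

*(b) If $d>4v/3$, every tracker with i.i.d. error less than $1$ has $B(t)\gtrsim t$.*

**Theorem 4.** *The tempered tree and the stable tree satisfy (2). For every $\delta>0$, each of them has*

*(a) a tracker with error at most $\delta$ and $B(t)=\tilde O(t^\rho)$;*

*(b) a tracker with i.i.d. error at most $\delta$ and $B(t)=\tilde O\big(t^{\max\{d/2v,\ d/(4v-2d)\}}\big)$.*

We use three tools. The first is the multiresolution bound of Singh and Póczos (2018, Lemma 6), in the dyadic form used by Jacobs et al. (2023).

**Result 1.** *For $P,P'\in\mathcal P_d$ and $K\ge1$,*
$$W_v^v(P,P')\le d^{v/2}\Big(2^{-Kv}+\sum_{k=1}^K2^{-(k-1)v}\sum_{S\in\mathcal S_k}|P(S)-P'(S)|\Big).$$

The second maintains counts within a fixed Euclidean error forever.

**Result 2.** *Let $C$ be the count vector of a stream over $D$ symbols, and let $E>0$. A deterministic algorithm maintains an integer vector $\tilde C$ with $0\le\tilde C\le C$ and $\|C-\tilde C\|\le E$ at all times. It stores only $\tilde C$. At time $t$ this vector has at most $\min\{D,\,t,\,(4t\ell_t^2/E)^2\}$ nonzero entries, where $\ell_t=1+\lfloor\log_2t\rfloor$.*

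The third says that an accurate kernel cannot be computed from a short summary of a perturbation. This holds even when the perturbation is much smaller than the kernel's own error.

**Result 3.** *Let $\Delta$ be uniform on $\{0,b\}^N$, and let $V$ be independent of $\Delta$ with finitely many values. For some function $\zeta$, let $z=\Delta+\zeta(V)$ take values in a finite set $\mathcal Z\subset\mathbb R^N$. Let $Q$ be a kernel from $\mathcal Z$ to $\mathbb R^N$ and $\lambda$ a law on $\mathcal Z$. Suppose that*

*(i) $\mathrm{TV}(\mathrm{Law}(z\mid\Delta),\lambda)\le\beta_1$ for every value of $\Delta$;*

*(ii) $\int Q(\{F:\|F-x\|>R\}\mid x)\,\lambda(dx)\le\beta_2$.*

*Let $s=s(\Delta)$ take at most $2^B$ values. For any kernel $\tilde Q$, put $\delta=\mathbb E\,\mathrm{TV}(Q(\cdot\mid z),\tilde Q(\cdot\mid s,V))$. Then*
$$(1-\delta)^2\le2^Be^{-N/8}+2\beta_1+2\beta_2+\frac{16R}{bN}.$$

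Results 2 and 3 are proved in Appendix A, and the theorems in Appendix B.

### 3.3 Discussion of main results

#### 3.3.1 Minimax theory

Since $v$ is real, the theorems also cover slower polynomial rates. A contraction rate $n^{-1/2v}\log^cn$ implies Assumption 2 for every $v'>v$. Logarithmic losses in the rate therefore do not change the exponent $\rho$.

For $d\ge2$, varying $v$ locates the limit of sublinear memory. A rule contracting in $W_1$ at rate $n^{-r}$ with $r>2/(3d)$ needs linear memory, even on i.i.d. streams. Every $r<2/(3d)$ is attainable with sublinear memory on all streams.

#### 3.3.2 Memory efficiency

The following heuristic explains the exponents. A level with $N$ cells is first needed at time $n=N^{2v/d}$. A tracker with far fewer than $N$ bits at an earlier time $t$ can lose a count vector of norm about $t/\sqrt N$.

At time $n$, an accurate Bayes posterior notices changes of norm $\sqrt{n/N}$. The least sensitive accurate rule notices changes of norm $n/N$. So the level must be stored from time $t=\sqrt n$ in the first case, and from $t=n/\sqrt N$ in the second. Solving for $N$ gives $t^{d/v}$ and $t^{2d/(4v-d)}$.

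#### 3.3.3 Prior constraints

Assumption 1 follows from a weak prior mass condition. Suppose $\pi_n$ is carried by histograms on $\mathcal S_{K_n}$ and, uniformly over probability vectors $q$,
$$\pi_n\big(P(S)\ge(1-1/n)q_S\text{ for all }S\in\mathcal S_{K_n}\big)\ge e^{-o(n)}.$$
Take $q$ to be the empirical frequencies. On the displayed set the likelihood is at least a quarter of its maximum, and $W_1(P,\hat P_y)\le\sqrt d\,(2^{-K_n}+1/n)$. This gives Assumption 1.

The growth of $a_k$ in Theorem 2 matters. Consider the Dirichlet histogram of Jacobs et al. (2023) with all prior weights in $(0,1]$. Take two different first observations, each followed by copies of a third point. For large $n$ the three points lie in different bins.

Let $\alpha,\alpha'$ be the prior weights of the first two bins. The first bin's share of their combined mass has posterior $\mathrm{Beta}(\alpha+1,\alpha')$ in one case and $\mathrm{Beta}(\alpha,\alpha'+1)$ in the other. The means differ by at least $1/3$. Thus a deterministic tracker with error below $1/6$ would need infinitely many states after one observation.

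## 4 Applications to memory efficient inference

The table gives the exponent of $t$ in the footprint for the four cases emphasized by Jacobs et al. (2023).

| $(d,v)$ | Length known | Bayes posterior, deterministic tracker | Any rule | Any rule, i.i.d. error |
|---|---|---|---|---|
| $(1,1)$ | $\le1/2$ | $1$ | $2/3$ | $\le1/2$ |
| $(1,2)$ | $\le1/4$ | $1/2$ | $2/7$ | $\le1/4$ |
| $(2,2)$ | $\le1/2$ | $1$ | $2/3$ | $\le1/2$ |
| $(3,2)$ | $\le3/4$ | $1$ | $1$ | $1$ |

### 4.1 Arbitrary streams

Theorem 3(a) applies to every minimax posterior, including those with a prior on the number of bins. Such a posterior may produce draws with few bins. Since $\rho>d/2v$, it still cannot be maintained on all streams within the footprint available for a known length.

The prior in Theorem 2 depends on $n$ only through truncation of the tree. The proof bounds the tracking error summed over all levels, and uses only the first $K_n$ levels for (2). It therefore applies unchanged to the untruncated Pólya tree, which is a single prior chosen without reference to $n$.

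### 4.2 I.i.d. streams

When $d\le v$, Theorem 4(b) recovers the footprint $\tilde O(t^{d/2v})$ with no bound on the length. The tempered tree is explicit and conjugate. The stable tree shows that the same is possible with an exact posterior, provided the guarantees are averaged over the draw of the prior. For $W_2$ in three dimensions, Theorem 3(b) rules out sublinear memory for every minimax rule.

## 5 Conclusion

On a stream of unknown length, a minimax posterior costs polynomially more memory than a minimax estimate. We have found the exact exponent for Bayes posteriors with deterministic trackers, and for order invariant rules with arbitrary trackers. For i.i.d. streams, $d=4v/3$ is the boundary between sublinear and linear memory.

We have not determined the best exponent for a nonrandom prior with a randomized tracker, or the best i.i.d. exponent when $v<d\le4v/3$. The logarithmic factors have not been optimized.

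# Appendix

## A Proofs of Results 2 and 3

### A.1 Result 2

While $\ell_t=j$, that is, while $2^{j-1}\le t<2^j$, use the capacity $M_j=\lceil(2^{j+1}j^2/E)^2\rceil$. When a symbol arrives, add one to its entry of $\tilde C$. If there are now $M_j$ positive entries, subtract one from each of them.

Such a subtraction removes the entry just created, and $M_j$ is nondecreasing. So after every step the number of positive entries is at most $M_j-1\le(4t\ell_t^2/E)^2$. It is clearly also at most $\min\{D,t\}$.

Each subtraction in epoch $j$ removes $M_j$ units, so there are at most $2^j/M_j$ of them. Each has norm $\sqrt{M_j}$. Hence
$$\|C-\tilde C\|\le\sum_{j\ge1}\frac{2^j}{\sqrt{M_j}}\le\sum_{j\ge1}\frac E{2j^2}\le E.\qquad\square$$

### A.2 Result 3

Given $(\Delta,V)$, draw $F\sim Q(\cdot\mid z)$ and $\tilde F\sim\tilde Q(\cdot\mid s,V)$ from a maximal coupling. Let $(\Delta',F')$ be a conditionally independent copy of $(\Delta,F)$ given $\mathcal G=\sigma(s,V,\tilde F)$. Put $z'=\Delta'+\zeta(V)$ and $D=\Delta-\Delta'$. By Jensen's inequality,
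$$\mathbb P(F=F')\ge\mathbb E\big[\mathbb P(F=\tilde F\mid\mathcal G)^2\big]\ge(1-\delta)^2.\tag{3}$$

The law of $\Delta$ given $\mathcal G$ is its law given $s$. Thus $\Delta'$ is independent of $(\Delta,V,F)$ given $s$. By Hoeffding's inequality, a Hamming ball of radius $N/4$ has uniform probability at most $e^{-N/8}$. Its probability given $s=\sigma$ is therefore at most $e^{-N/8}/\mathbb P(s=\sigma)$. Averaging over $\sigma$ gives
$$\mathbb P(\|D\|^2\le b^2N/4)\le2^Be^{-N/8}.$$

On the event $F=F'$ we have $\langle z-F,D\rangle+\langle z'-F',-D\rangle=\|D\|^2$. The two summands have the same law, so
$$\mathbb P(F=F')\le2^Be^{-N/8}+2\,\mathbb P\big(\langle z-F,D\rangle>b^2N/8\big).\tag{4}$$

Given $(\Delta,\Delta')$, the pair $(z,F)$ has the same law as given $\Delta$. By (i), at a cost of $\beta_1$ in the last probability, we may replace it by a pair independent of $D$ with $z\sim\lambda$ and $F\sim Q(\cdot\mid z)$.

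Both $\Delta$ and $\Delta'$ are uniform, with covariance $(b^2/4)I$. Hence $\mathbb E|\langle w,D\rangle|\le b\|w\|$ for every fixed $w$. By (ii) and Markov's inequality, the last probability in (4) is at most $\beta_1+\beta_2+8R/(bN)$. Combining this with (3) proves the result. $\square$

## B Proofs of Theorems 1–4

### B.1 Theorem 1

Choose $\delta\in(0,1/4)$ larger than the error, and put $\kappa=-2\log(1-4\delta)$. Fix $0<c<10^{-4}/\kappa$. For large $t$ let
$$J=\lfloor ct\rfloor,\qquad m=\lfloor Jt/50\rfloor,\qquad n=2Jt+m,\qquad h=100Ln^{-1/2v}.$$
Since $n\asymp t^2$, there is a grid of $G\asymp t^{d/v}$ points in $\Omega$ at mutual distance at least $h$.

**Lemma 1.** *For large $t$ the following holds. Let $x,x'$ be sequences of $t$ grid points such that at least a quarter of the entries of $x'$ do not occur in $x$. Then $x$ and $x'$ lead to different states at time $t$.*

*Proof.* Suppose the states agree. For $y\in\Omega^m$ and $0\le j\le2J$, let the data set $\mathcal D_j$ consist of $2J-j$ copies of $x$, $j$ copies of $x'$, and $y$. Write $\Pi^j$ for its posterior. Let $Z_j(A)$ be the prior integral of its likelihood over $A\subset\mathcal P_d$, and let $Z_j=Z_j(\mathcal P_d)$.

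*Step 1: the posterior changes slowly with $j$.* The data sets $\mathcal D_j$ and $\mathcal D_{j+1}$ can be ordered as $x$ and $x'$ followed by a common continuation. The tracker gives the same output on both, so $\mathrm{TV}(\Pi^j,\Pi^{j+1})\le2\delta$.

The likelihood of $\mathcal D_j$ is the geometric mean of those of $\mathcal D_{j-1}$ and $\mathcal D_{j+1}$. Therefore
$$\frac{Z_j}{\sqrt{Z_{j-1}Z_{j+1}}}=\int\sqrt{d\Pi^{j-1}d\Pi^{j+1}}\ge1-4\delta.$$
So the second differences of $\log Z_j$ are at most $\kappa$. Summing them with weights $J-|j-J|$ gives $Z_0Z_{2J}\le e^{\kappa J^2}Z_J^2$. Cauchy–Schwarz gives $Z_J(A)^2\le Z_0(A)Z_{2J}$. Hence, for every event $A$,
$$\Pi^0(A)\ge e^{-\kappa J^2}\,\Pi^J(A)^2.\tag{5}$$

*Step 2: two hypotheses have bounded odds for every $y$.* Let
$$\phi(u)=\min\big\{1,\ \mathrm{dist}(u,\{x_1,\dots,x_t\})/h\big\}.$$
Its average over $\mathcal D_0$ is at most $m/n\le0.01$. Its average over $\mathcal D_J$ is at least $Jt/(4n)>0.12$. Since $\phi$ is $1/h$-Lipschitz, a $W_1$ change of $Ln^{-1/2v}$ alters its integral by at most $0.01$.

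Put $A_0=\{P:P\phi\le0.02\}$ and $A_1=\{P:P\phi\ge0.1\}$. Assumption 1 gives $\Pi^0(A_0)\ge e^{-\eta_nn}$ and $\Pi^J(A_1)\ge e^{-\eta_nn}$. With (5), for every $y\in\Omega^m$,
$$Z_0(A_1)\ge e^{-\kappa J^2-2\eta_nn}Z_0(A_0),\qquad Z_0(A_0)\ge e^{-\eta_nn}Z_0(A_1),\tag{6}$$
and both $Z_0(A_0)$ and $Z_0(A_1)$ are positive.

*Step 3: a test contradicts (6).* Let $\nu(dP)=\prod_{i\le t}f_P(x_i)^{2J}\pi_n(dP)$. This measure is finite. Indeed the product is at most $1+\sum_if_P(x_i)^n$, and all normalizing constants are finite. For $\mathcal T\subset\Omega^m$, the integral of $Z_0(A)$ over $y\in\mathcal T$, against the dominating measure, equals $\int_AP^m(\mathcal T)\,\nu(dP)$. In particular $\nu(A_0),\nu(A_1)>0$.

Take $\mathcal T=\{y:\hat P_y\phi\le0.06\}$. Hoeffding's inequality gives $P^m(\mathcal T)\le e^{-m/400}$ on $A_1$ and $P^m(\mathcal T^c)\le e^{-m/400}$ on $A_0$. Integrate the first inequality of (6) over $\mathcal T$ and the second over $\mathcal T^c$:
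$$e^{-m/400}\nu(A_1)\ge\tfrac12e^{-\kappa J^2-2\eta_nn}\nu(A_0),\qquad e^{-m/400}\nu(A_0)\ge\tfrac12e^{-\eta_nn}\nu(A_1).$$
Multiplying gives $m/200\le\kappa J^2+3\eta_nn+\log4$. The left side is asymptotic to $10^{-4}ct^2$ and the right side to $\kappa c^2t^2$. This contradicts the choice of $c$ for large $t$. $\square$

It remains to count. Let $r=\min\{t,\lfloor G/8\rfloor\}$. A uniformly chosen $r$-subset of the grid shares at least $r/2$ points with a given $r$-subset with probability at most $2^r(r/G)^{r/2}$. Greedy selection therefore gives at least $(G/4r)^{r/2}$ subsets with pairwise intersections smaller than $r/2$.

List each subset cyclically to length $t$. Each of its points then occurs at least $t/2r$ times, so Lemma 1 applies to any two of the lists. Thus
$$B(t)\ge\frac r2\log_2\frac G{4r}.$$
This is of order $t^{d/v}$ if $d\le v$, and of order $t\log t$ if $d>v$. $\square$

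### B.2 Theorems 2 and 4

We first relate the stable tree to the tempered tree. The histogram likelihood is proportional to a product over levels of $L_C(\vartheta)=\prod_{S\in\mathcal S_k}\vartheta_S^{C_S}$. The stable posterior is therefore a product over levels of measures
$$\nu_{k,C}=\sum_ip_i\delta_{\vartheta^i},\qquad p_i\propto w_iL_C(\vartheta^i).$$
Both $\nu_{k,C}$ and $\mu_{k,C}$ make sense for any real vector $C\ge0$.

By the Poisson mapping theorem, the points $(w_iL_C(\vartheta^i),\vartheta^i)$ have intensity
$$\tau_kw^{-1-\tau_k}dw\,L_C(\vartheta)^{\tau_k}\mu_{k,0}(d\vartheta).$$
This is a constant multiple of $w^{-1-\tau_k}dw\,\mu_{k,C}(d\vartheta)$. After ranking by weight, the atoms are thus i.i.d. from $\mu_{k,C}$ and independent of the weights. The weights have the Poisson–Dirichlet law $\mathrm{PD}(\tau_k,0)$, under which $\mathbb E\sum_ip_i^2=1-\tau_k$ (Pitman and Yor, 1997; Panchenko, 2013, Chapter 2). Consequently, for measurable $\Phi\ge0$,
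$$\mathbb E_\omega\nu_{k,C}=\mu_{k,C},\qquad\mathbb E_\omega\sum_{i\ne j}p_ip_j\Phi(\vartheta^i,\vartheta^j)=\tau_k\iint\Phi\,d\mu_{k,C}\,d\mu_{k,C}.\tag{7}$$

**Lemma 2.** *All three rules satisfy (2).*

*Proof.* By (7) and independence across levels, the stable tree averages to the tempered tree. So it suffices to treat (1).

Let $D_k=\sum_{S\in\mathcal S_k}|P(S)-\hat P_y(S)|$. From $P(S)=P(T)\vartheta_S$ we get $D_k\le D_{k-1}+\xi_k$, where $D_0=0$ and
$$\xi_k=\frac1n\sum_{T\in\mathcal S_{k-1}}\sum_{S\subset T}|C_T\vartheta_S-C_S|.$$
Result 1 then gives
$$W_v^v(P,\hat P_y)\lesssim2^{-K_nv}+\sum_{k\le K_n}2^{-kv}\xi_k.$$

Fix $T$ with $C_T>0$ and put $\bar\alpha=2^da_k+\tau_kC_T$. Since $\mathrm{Var}\,\vartheta_S\le\mathbb E\vartheta_S/\bar\alpha$, and $\mathbb E\vartheta_S=(a_k+\tau_kC_S)/\bar\alpha$,
$$\sum_{S\subset T}\mathbb E|\vartheta_S-\mathbb E\vartheta_S|\le\sqrt{2^d/\bar\alpha},\qquad\sum_{S\subset T}|\mathbb E\vartheta_S-C_S/C_T|\le2^{d+1}a_k/\bar\alpha.$$
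Using $\bar\alpha\ge\tau_kC_T$ and Cauchy–Schwarz over $T$,
$$\mathbb E\xi_k\le\sqrt{\frac{2^{kd}}{n\tau_k}}+\frac{2^{kd+1}a_k}{n\tau_k}.$$
For both parameter choices, $\sum_k2^{k(d/2-v)}\tau_k^{-1/2}<\infty$ and $a_k/\tau_k\le2\cdot2^{k(2v-d)}$. Hence $\mathbb EW_v^v\lesssim n^{-1/2}+2^{K_nv}/n\lesssim n^{-1/2}$. $\square$

**Lemma 3.** *Let $C,\tilde C\ge0$ be real vectors indexed by $\mathcal S_k$. Then*
$$\mathrm{TV}(\mu_{k,C},\mu_{k,\tilde C})\le\tau_k\|C-\tilde C\|/\sqrt{a_k}.$$
*For the stable tree, the same bound holds for $\mathbb E_\omega\mathrm{TV}(\nu_{k,C},\nu_{k,\tilde C})$.*

*Proof.* Put $e=C-\tilde C$, $C_u=\tilde C+ue$ for $0\le u\le1$, and $g(\vartheta)=\sum_Se_S\log\vartheta_S$. Under $\mathrm{Dirichlet}(\alpha)$, the covariance of $(\log\vartheta_S)$ is
$$\mathrm{diag}(\psi'(\alpha_S))-\psi'\big(\textstyle\sum_S\alpha_S\big)\mathbf 1\mathbf 1^\top,$$
where the trigamma function satisfies $0<\psi'(x)\le1/x+1/x^2$. As every $\alpha_S\ge a_k\ge1$, we get $\mathrm{Var}\,g\le2\|e\|^2/a_k$ under each $\mu_{k,C_u}$.

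The derivative in $u$ of the log density of $\mu_{k,C_u}$ is $\tau_k(g-\mathbb E_ug)$. Thus
$$\mathrm{TV}(\mu_{k,C},\mu_{k,\tilde C})\le\frac{\tau_k}2\int_0^1\mathbb E_u|g-\mathbb E_ug|\,du\le\frac{\tau_k\|e\|}{\sqrt{a_k}}.$$

The weights $p_i(u)$ of $\nu_{k,C_u}$ are continuous on $[0,1]$. On $(0,1)$ they satisfy $p_i'=p_i\sum_jp_j(g(\vartheta^i)-g(\vartheta^j))$. Termwise differentiation is valid because $\sum w_i<\infty$ and $|g|L_{C_u}$ is bounded, locally uniformly in $u\in(0,1)$. This last fact follows from $L_{C_u}=L_{\tilde C}^{1-u}L_C^u$, $g=\log(L_C/L_{\tilde C})$ and $L_C,L_{\tilde C}\le1$. By (7),
$$\mathbb E_\omega\mathrm{TV}(\nu_{k,C},\nu_{k,\tilde C})\le\frac{\tau_k}2\int_0^1\iint|g(\vartheta)-g(\vartheta')|\,d\mu_{k,C_u}d\mu_{k,C_u}\,du.$$
The inner double integral is at most $(2\,\mathrm{Var}\,g)^{1/2}\le2\|e\|/\sqrt{a_k}$. $\square$

*Proof of Theorems 2 and 4.* Lemma 2 gives (2). Let $\gamma=v-d/2$ for the Pólya tree and $\gamma=2v-d$ for the other two rules. In each case $\tau_k/\sqrt{a_k}\le k^42^{-k\gamma}$. Put
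$$E_k=\tfrac\delta2\,k^{-6}\,2^{k\gamma}.$$
Each tracker reports the rule with the level $k$ counts $C$ replaced by an approximation $\tilde C$. If $\|C-\tilde C\|\le E_k$ at every level, Lemma 3 bounds the error by $\sum_k\delta/(2k^2)\le\delta$. If these bounds hold in expectation over i.i.d. data, the same sum bounds the i.i.d. error.

*Arbitrary streams.* Run Result 2 at every level $k$, with tolerance $E_k$. Level $k$ stores nothing while $E_k>4t\ell_t^2$. So only levels $k\lesssim\log t$ are in use at time $t$, and each stored entry takes $O(\log t)$ bits. Up to a power of $\log t$, the number of entries at a level is at most
$$\min\{2^{kd},\ t,\ t^22^{-2k\gamma}\}\le t^{\min\{1,\,2d/(d+2\gamma)\}}.$$
The two values of $\gamma$ give Theorem 2 and Theorem 4(a).

*I.i.d. streams.* At level $k$, ignore the first
$$m_k=\big\lfloor\min\{E_k^2/2,\ 2^{2v(k-1)-1}\}\big\rfloor$$
observations and keep the exact counts $C'$ of the rest. At time $n$ use $\tilde C=nC'/(n-m_k)$. The level enters the rule only when $k\le K_n$, which forces $n>2^{2v(k-1)}\ge2m_k$.

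Let $C''$ count the ignored observations. Then $C-\tilde C=C''-m_kC'/(n-m_k)$ has mean zero, and its two terms are independent. Therefore
$$\mathbb E\|C-\tilde C\|^2\le m_k+\frac{m_k^2}{n-m_k}\le2m_k\le E_k^2.$$
Level $k$ occupies memory only when $t>m_k$. In that case $k\lesssim\log t$ and $2^{kd}=\tilde O(t^{\max\{d/2v,\,d/2\gamma\}})$. This proves Theorem 4(b). $\square$

### B.3 Theorem 3

Let $\mathsf w_\ell$ be the law of a $\mathrm{Binomial}(\ell,q)$ variable with $q\sim\mathrm{Beta}(3,3)$. Write $i+\mathsf w_\ell$ for its translate by $i$.

**Lemma 4.** *For integers $0\le i\le b<\ell$, we have $H(i+\mathsf w_{\ell-b},\mathsf w_\ell)\le7b/(\ell-b)$.*

*Proof.* For $0\le z\le\ell$,
$$\mathsf w_\ell(z)=\frac{30(z+1)(z+2)(\ell-z+1)(\ell-z+2)}{(\ell+1)\cdots(\ell+5)},\qquad\frac{\mathsf w_{\ell-1}(z)}{\mathsf w_\ell(z)}=\frac{\ell+5}\ell\Big(1-\frac2{\ell-z+2}\Big).$$
Under $\mathsf w_\ell$,
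$$\mathbb E\frac1{(\ell-z+2)^2}\le\mathbb E\frac1{(\ell-z+1)(\ell-z+2)}=\frac{10}{(\ell+4)(\ell+5)}.$$
The variance of the likelihood ratio is therefore at most $48/\ell^2$, so $H(\mathsf w_{\ell-1},\mathsf w_\ell)\le7/\ell$. Reflection gives the same bound for $1+\mathsf w_{\ell-1}$. Now apply the triangle inequality along $b$ such steps. $\square$

*Common construction.* Choose $\delta<1$ larger than the relevant error, and put $\beta=(1-\delta)^2/2000$. Choose $M$ so that the supremum in Assumption 2 is at most $\beta$ for large $n$.

We will choose integers $N\to\infty$ and $m\ge\sqrt N$ depending on $t$, and set $n=Nm$. Take $N$ pairs of points $u_{j0},u_{j1}\in\Omega$, with all $2N$ points at mutual distance at least $h=c_dN^{-1/d}$. We will arrange that
$$4Mn^{-1/2v}/h\le\beta^4.\tag{8}$$
This holds as soon as $Nn^{-d/2v}$ is below a suitable positive constant.

For $p\in[0,1]^N$ let
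$$P_p=\frac1N\sum_j\big(p_j\delta_{u_{j1}}+(1-p_j)\delta_{u_{j0}}\big).$$
For data on these points, let $n_j$ count the observations in pair $j$, and let $z_j$ count those at $u_{j1}$. By order invariance, the rule depends on the data only through these counts.

Let $O_j$ be the open ball of radius $h/2$ about $u_{j1}$. To $P\in\mathcal P_d$ associate the vector $F$ with
$$F_j=n_j\min\{1,NP(O_j)\}.$$
An optimal $W_1$ coupling of $P$ and $P_p$ moves mass at most $2W_1(P,P_p)/h$ over distance $h/2$ or more. Hence
$$\sum_j\big|\min\{1,NP(O_j)\}-p_j\big|\le4NW_1(P,P_p)/h.\tag{9}$$

Now draw $n$ observations from $P_p$, and draw $P$ from the rule. The event $\mathcal E=\{m/2\le n_j\le2m\text{ for all }j\}$ has probability $1-o(1)$ by the Chernoff bound. Suppose $\mathcal E$ holds and $W_1(P,P_p)\le Mn^{-1/2v}$. Each summand in (9) is at most one, so (8) gives
$$\|F-(n_jp_j)_j\|\le2\beta^2m\sqrt N.$$
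Also $\mathbb E\|z-(n_jp_j)_j\|^2\le Nm$. By Markov's inequality, uniformly in $p$,
$$\mathbb P\big(\mathcal E,\ \|F-z\|>R\big)\le\beta+o(1),\qquad R=3\beta^2m\sqrt N.\tag{10}$$
This remains true when $p$ is random.

In both parts we apply Result 3 conditionally on a variable $U$ that determines $\omega$ and $(n_j)$. The kernels $Q$ and $\tilde Q$ are the images of the rule and of the tracker's output under $P\mapsto F$. Taking images does not increase total variation.

*Proof of (a).* For a small constant $c\in(0,1)$, take
$$N=\lfloor ct^\rho\rfloor,\qquad b=\lfloor t/N\rfloor,\qquad m=\lceil b\sqrt N/\beta\rceil.$$
Then $n\ge t\sqrt N/2$. Since $\rho(1-d/4v)\le d/2v$,
$$Nn^{-d/2v}\le2N^{1-d/4v}\,t^{-d/2v}\le2\sqrt c.$$
So (8) holds for small $c$. Write $t=\sum_jb_j$ with $b_j\in\{b,b+1\}$.

Let $(n_j)$ be multinomial with $n$ trials and equal probabilities, conditioned on $\mathcal E$. Let $U=(\omega,(n_j))$. For large $t$ we have $n_j-b_j\ge m/4$. Build a stream as follows, listing each of its two parts in a fixed order.

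- Draw $\Delta$ uniformly from $\{0,b\}^N$. The first $t$ observations put $b_j$ points in pair $j$, with $\Delta_j$ of them at $u_{j1}$.
- Independently draw $V_j\sim\mathsf w_{n_j-b_j}$. The remaining observations put $n_j-b_j$ points in pair $j$, with $V_j$ of them at $u_{j1}$.

Given $U$, the state $s_t$ is a function of $\Delta$, the final output is a function of $(s_t,V)$, and $z=\Delta+V$. Take $\lambda=\bigotimes_j\mathsf w_{n_j}$. By Lemma 4 and $b_j\le2b$, condition (i) of Result 3 holds with
$$\beta_1=56b\sqrt N/m\le56\beta.$$

The measure $\lambda$ is the law of $z$ given $(n_j)$ when the data come from $P_p$ with independent $p_j\sim\mathrm{Beta}(3,3)$. By (10), the integral in (ii) therefore has average at most $\beta+o(1)$ over $U$. Finally, $16R/(bN)\le96\beta$.

The stream is independent of $\omega$, so the average tracking error is at most $\delta$. Averaging Result 3 over $U$ and using Jensen's inequality gives
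$$(1-\delta)^2\le2^{B(t)}e^{-N/8}+210\beta+o(1).$$
Hence $B(t)\gtrsim N\asymp t^\rho$.

*Proof of (b).* Take $N=t$ and $m=\lceil\sqrt N/\beta\rceil$. Since $d>4v/3$, we have $Nn^{-d/2v}\le N^{1-3d/4v}\to0$, so (8) holds for large $t$.

Draw independent $q_j\sim\mathrm{Beta}(3,3)$. Each observation independently chooses a uniform pair $j$ and a type, *blank* or *informative*, with equal probabilities. It lands at $u_{j1}$ with probability $1/2$ if blank and $q_j$ if informative, and otherwise at $u_{j0}$. Given $q$, the data are i.i.d. from $P_p$ with $p_j=1/4+q_j/2$. Thus both (10) and the i.i.d. error bound apply.

Let $I$ be the set of pairs that receive exactly one of the first $t$ observations, that observation being blank. Let $\ell_j$ count the informative observations in pair $j$. Then
$$\mathbb E|I|=\tfrac N2(1-1/N)^{N-1}\ge N/(2e).$$
By the bounded differences and Chernoff inequalities, the event
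$$\mathcal E'=\mathcal E\cap\{|I|\ge N/8\}\cap\{\textstyle\min_j\ell_j\ge m/4\}$$
has probability $1-o(1)$.

Let $\Delta\in\{0,1\}^I$ record the locations of the early blank observations in the pairs of $I$. Let $V$ record the locations of the informative observations in those pairs, all of which arrive after time $t$. Let $U$ consist of $\omega$, the pair and type of every observation, and all remaining locations.

Given $U$, the vector $\Delta$ is uniform and independent of $V$. The state $s_t$ is a function of $\Delta$, and the final output is a function of $(s_t,V)$. The variable $U$ carries no information on $(q_j)_{j\in I}$. Hence, for $j\in I$,
$$z_j=\Delta_j+c_j+X_j,$$
where $c_j$ is determined by $U$ and the $X_j\sim\mathsf w_{\ell_j}$ are independent functions of $V$.

On $\mathcal E'$, apply Result 3 to the coordinates in $I$, with $b=1$ and $\lambda=\mathrm{Law}(z_I\mid U)$. By Lemma 4, each law of $z_I$ given $(U,\Delta)$ is within total variation $28\sqrt N/m\le28\beta$ of $\bigotimes_{j\in I}(c_j+\mathsf w_{\ell_j+1})$. So is their mixture $\lambda$. Thus (i) holds with $\beta_1=56\beta$.

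By (10), the integral in (ii) has average at most $\beta+o(1)$ given $\mathcal E'$. Also $16R/|I|\le768\beta$. Averaging over $U$ given $\mathcal E'$ yields
$$(1-\delta)^2\le2^{B(t)}e^{-N/64}+882\beta+o(1).$$
Hence $B(t)\gtrsim N=t$. $\square$
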